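# Zooming In on a Network: Iterated Local Spectral Embedding Attains the Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local spectral embedding aims to reveal structure that a global embedding blurs, but its theory assumes that the region of interest is supplied by an oracle. We give a polynomial-time algorithm that finds the region from the graph, using each local embedding to select the next, smaller, neighbourhood. Its guarantee holds for every latent position model, without smoothness, positive definiteness or an eigengap. If the latent geometry is locally low-dimensional, in the sense of volume doubling, it produces nearly isometric charts of bounded dimension around every node and at every scale above an explicit resolution. Under a mild homogeneity condition this resolution is optimal, up to logarithms, at every point of every such model. In dimension $d$ and at degree $n\rho$ it is $(n\rho)^{-2/(d+4)}$, unless the spacing between nodes is larger. Embeddings built from eigenvectors of the whole graph can fail already at $(n\rho)^{-1/(d+2)}$, whatever their dimension, as can all methods confined to a local subgraph.

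**Keywords:** spectral embedding, latent position model, doubling dimension, graphon estimation, network analysis

## 1 Introduction

Adjacency spectral embedding (ASE) represents each node of a graph by its coordinates in a few eigenvectors of the adjacency matrix (Sussman et al., 2012). It captures the coarse organisation of a network but tends to lose fine detail (Seshadhri et al., 2020). Sansford, Whiteley and Rubin-Delanchy (2026), hereafter SWR, attribute this to a latent geometry that looks low-dimensional only one patch at a time. Their remedy, local adjacency spectral embedding (LASE), weights the nodes so that the eigendecomposition concentrates on one patch. They envisage exploring a network like a digital map, by zooming.

Three questions remain. The theory of LASE takes the weights to be a given function of the unobserved latent positions: can the patch be found from the graph? How far can one zoom before only noise is left? And does localisation reveal anything that a global embedding of sufficiently high dimension would not?

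We answer all three. Represent a latent position $z$ by its connection profile $\psi(z)=f(z,\cdot)$, where $f$ is the kernel of the model. Let $v(z,h)$ be the probability that a node's profile lies within $L_2$ distance $h$ of $\psi(z)$. In a locally low-dimensional network, what can be seen inside this ball is governed by

$$\operatorname{snr}(z,h)=\frac{nh^2\sqrt{v(z,h)}}{\|\psi(z)\|}.\tag{1}$$

Under the conditions of Corollary 1, an efficient algorithm finds the ball and recovers its internal geometry once (1) exceeds a multiple of $\log^3 n$. When (1) is below a constant, no method can tell whether the ball has been split in two.

For dimension $d$ and edge probabilities of order $\rho$, the results are as follows. We omit logarithms and suppose that the radii exceed the spacing $n^{-1/d}$ between nodes.

| Method | Finest resolvable radius $h/\rho$ |
|---|---|
| Eigenvectors of the whole graph, in any number and with any scaling | at best $(n\rho)^{-1/(d+2)}$, in the worst case |
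| Any method using only the subgraph on a ball of comparable radius | at best $(n\rho)^{-1/(d+2)}$ |
| Iterated local embedding | $(n\rho)^{-2/(d+4)}$ |
| Any method | at best $(n\rho)^{-2/(d+4)}$ |

**Outline and contributions.** Section 2 discusses earlier work and Section 3 describes the model. Section 4 presents the algorithm and its guarantee for arbitrary kernels (Theorems 1 and 2), the lower bound (Theorem 3), and the separation from global embedding (Theorem 4). Section 5 treats edge probabilities and sparse transitive graphs. Section 6 discusses limitations. Proofs are in the appendices.

**Notation.** We write $L=\log n$ and take $n$ sufficiently large. The norm $\|\cdot\|$ is Euclidean, $L_2$ or spectral according to context. The positive constants $c,C$ may change between occurrences, and depend at most on fixed parameters such as $K,d,\delta$.

## 2 Related Work

**Local embedding.** SWR analyse one weighted embedding for a smooth positive semi-definite kernel. Their Gaussian example gives consistency, in a different loss from ours, at radii above roughly $n^{-1/(6d+8)}$. Feng (2023) follows one round of nearest-neighbour matching with local PCA. Little et al. (2017) study multiscale PCA of observed point clouds.

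**Latent distances.** Our metric is the $L_2$ version of the neighbourhood distance of Lovász (2012). Building on Zhang et al. (2017), Issartel (2021) estimates it from common-neighbour counts. His guarantee is no finer than $n^{-1/4}$, and such counts are uninformative when $\rho\ll n^{-1/2}$. Other work obtains geometric recovery by assuming that connection probabilities are tied to distance on a circle or manifold (Giraud et al., 2023; Huang et al., 2025). We assume no such relation.

**Unbalanced matrices.** One level of our algorithm decomposes a short, wide matrix. Deleting the diagonal of its Gram matrix is a known device (Florescu and Perkins, 2016; Ndaoud et al., 2022). For a known ball containing two communities, (1) corresponds to the bipartite threshold of Florescu and Perkins. Our contribution is to reach it for unknown balls with arbitrary contents.

**Recursive methods.** Spectral steps have been iterated for nearest-neighbour search in a noisy linear subspace (Abdullah et al., 2014), hierarchical block models (Li et al., 2022) and ranking (Pilliat et al., 2023). We borrow eigenvalue thresholding from the first of these, and the use of fresh data at each level from the last. Searching a doubling space scale by scale goes back at least to Karger and Ruhl (2002), where distances are observed exactly.

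**Graphon estimation.** The minimax estimators of Gao et al. (2015) and Klopp et al. (2017) search over partitions. Singular value thresholding is efficient but has a slower rate (Xu, 2018). Luo and Gao (2024) give evidence that a computational gap is unavoidable in general.

## 3 The geometry of a latent position model

**Definition 1 (Latent position model).** Let $(\mathcal Z,\mu)$ be a standard Borel probability space and let $f:\mathcal Z^2\to[0,1]$ be symmetric and measurable. Both may depend on $n$. Draw $Z_1,\dots,Z_n$ independently from $\mu$ and put $P_{ij}=f(Z_i,Z_j)$. Given these, $\mathbf A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$.

Define
$$\psi(x)=f(x,\cdot)\in L_2(\mu),\qquad D(x,y)=\|\psi(x)-\psi(y)\|,\qquad D_{ij}=D(Z_i,Z_j).$$
Let $B(x,h)$ be the closed $D$-ball and $v(x,h)=\mu(B(x,h))$. If $f$ has a Mercer expansion with eigenpairs $(\lambda_k,u_k)$, then $\psi(x)$ has coordinates $\lambda_ku_k(x)$, whereas the feature map of SWR has coordinates $\lambda_k^{1/2}u_k(x)$. We use $\psi$ because it exists for every kernel.

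The algorithm is given numbers $0<\sigma\le\rho\le1$ with $f\le\rho$ and $\sup_x\|\psi(x)\|\le\sigma$. One may always take $\sigma=\rho$. It starts from a radius $h_0\le2\sigma$. Outside Section 5.2 the reader may take $h_0=2\sigma$, which exceeds the diameter.

Theorems 1 and 2 need no further assumptions. For optimality we use two.

**A1.** $0<v(x,2h)\le Kv(x,h)$ for all $x$ and $0<h\le8h_0$.

**A2.** $\|\psi(x)\|\ge\sigma/K$ and $\rho^2v(x,8h_0)\le K\sigma^2$ for all $x$.

Assumption **A1**, volume doubling, is our meaning of "locally low-dimensional". When $\sigma=\rho$, the second part of **A2** is automatic, and the first holds if all expected degrees are of order $n\rho$.

For $d>0$, let $\mathcal F(d,K,\rho)$ be the class of models with $f\le\rho$ that satisfy **A1** at all radii and have $v(x,\rho u)\ge u^d/K$ for all $x$ and $u\le1$. For example, suppose that $\mu$ has a density bounded above and below on $[0,1]^{d_0}$ and that $D(x,y)\asymp\rho\|x-y\|^\alpha$. Then the model belongs to such a class with $d=d_0/\alpha$.

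## 4 Iterated Local Spectral Embedding

Fix an accuracy $\delta\in(0,1/4]$, and put $\eta=\delta/100$ and $M=\lceil40L\rceil$.

### 4.1 The local embedding algorithm

LASE localises both the rows and the columns of $\mathbf A$. We localise only the rows, so that a patch is observed through its connections to the whole network.

**Algorithm 1 (Local chart).**

*Input:* a centre $i$; a node set $S\ni i$; a threshold $\lambda>0$; batches $J_0,\dots,J_M$ of $q$ nodes each, disjoint from each other and from $S$.

1. Put $m=\lfloor|S|/2\rfloor$ and draw distinct $a_1,b_1,\dots,a_m,b_m$ uniformly from $S$. For each batch node $l$, let $Y_l\in\mathbb R^m$ have entries $Y_{pl}=A_{a_pl}-A_{b_pl}$.
2. Let $\hat{\mathbf G}$ be $q^{-1}\sum_{l\in J_0}Y_lY_l^\top$ with its diagonal set to zero. Let $\boldsymbol\Lambda$ hold its $r$ eigenvalues that are at least $\lambda$, and $\mathbf U$ the corresponding orthonormal eigenvectors.
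3. For $j\in S$ and $1\le k\le M$, compute
$$X_j^{(k)}=\boldsymbol\Lambda^{-1/2}\mathbf U^\top\frac1q\sum_{l\in J_k}(A_{jl}-A_{il})\,Y_l^{ij}.$$
The superscript $ij$ sets to zero the entries of pairs containing $i$ or $j$.
4. Let $\hat X_j$ be the point among $X_j^{(1)},\dots,X_j^{(M)}$ that is the centre of the smallest ball containing more than half of them.

*Output:* $\hat X_j\in\mathbb R^r$ for $j\in S$. If $r=0$, all outputs are zero.

Differencing removes the profile common to the patch, which makes deletion of the diagonal harmless. Step 3 is analogous to the inductive LASE of SWR and places $i$ at the origin. Step 4 is a standard median-of-means rule (Hsu and Sabato, 2016).

### 4.2 Bounding the error of one chart

For a sufficiently large absolute constant $C_0$, define the noise level
$$\lambda_0(m,h)=C_0\eta^{-2}\Big\{\sigma\sqrt{mL/q}+(\rho m+L)L/q+h^2L\Big\}.$$

**Theorem 1.** *Fix $S$ and condition on its latent positions. Suppose that $D_{ij}\le8h$ for all $j\in S$ and that $\lambda\ge\lambda_0(m,h)$. Call $j\in S$ covered if at least $\lambda/(\eta h)^2$ nodes of $S$ lie within distance $\eta h$ of it. With probability at least $1-n^{-9}$, we have $r\le512mh^2/\lambda$ and*
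$$\big|\,\|\hat X_j-\hat X_k\|-D_{jk}\big|\le\delta h\qquad\text{for all covered }j,k.$$

The bound is uniform over covered nodes and is a small fraction of the current radius. This is what allows iteration without accumulation of error.

### 4.3 Zooming

Put $h_t=2^{-t}h_0$ and $T=\lceil\log_2n\rceil$. Split the nodes into three nearly equal parts. Let $J$ be one part and $I$ its complement. From $J$ form $(T+1)(M+1)+1$ batches of equal size $q\asymp n/L^2$. One batch is kept for an optional pilot estimate $\tilde D$ of the distances, with $\tilde D_{ii}=0$.

We run the following algorithm for all three choices of $J$ and every $i\in I$. Every pair of nodes lies in some $I$, and we use the first such choice for that pair.

**Algorithm 2 (Zoom about $i$).**

*Input:* $\mathbf A,\rho,\sigma,h_0,\delta$; a pilot $\tilde D$; a parameter $\kappa\in[1,\infty]$ limiting the dimension.

1. For $t=-2,-1,0$, set $N_t=\{j\in I:\tilde D_{ij}\le3h_t/2\}$.
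2. For $t=0,\dots,T$, run Algorithm 1 on unused batches, with $S=N_{t-2}$ and
$$\lambda=\max\{\lambda_0(m,h_t),\ \eta^2h_t^2m/(4\kappa)\}.$$
Call the output $\hat X^t$, and set $N_{t+1}=\{j\in N_t:\|\hat X_j^t\|\le3h_t/4\}$.
3. For $j\in N_0$, take the last $t\le T$ with $j\in N_t$ and set $\hat D_{ij}=\min\{\|\hat X_j^t\|,2h_t\}$. For other $j\in I$, set $\hat D_{ij}=\tilde D_{ij}$.

The chart for $N_t$ is learned from the larger set $N_{t-2}$, so that nodes near the boundary of $N_t$ are still covered.

Define
$$v_-(z,h)=\inf_{x\in B(z,2h)}v(x,\eta h),\qquad v_+(z,h)=v(z,8h).$$
Let $C_1$ be sufficiently large in terms of $\delta$. Call the radius $h$ *visible at $z$* if
$$nh^2v_-\ge C_1L^3\big(\sigma\sqrt{v_+}+\rho v_+\big),\qquad nv_-\ge C_1L,\qquad v_+\le\kappa v_-.\tag{2}$$
The last condition is void when $\kappa=\infty$. Let $h_*(z)$ be the first of $h_0,h_1,\dots$ that is not visible at $z$.

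**Theorem 2.** *Consider any latent position model. Suppose either that $h_0=2\sigma$ and $\tilde D\equiv0$, or that $\tilde D$ is computed from the edges between $I$ and the pilot batch and has uniform error at most $2\delta h_0$ with probability at least $1-n^{-7}$. With probability at least $1-n^{-6}$, the following hold for all three splits and all $i\in I$.*

*1) If $t\ge0$ and $h_t>h_*(Z_i)$, then*
$$\{j\in I:D_{ij}\le h_t\}\subseteq N_t\subseteq\{j\in I:D_{ij}\le2h_t\}.\tag{3}$$
*The chart $\hat X^t$ has dimension at most $2048\kappa/\eta^2$ and reproduces every distance within $N_t$ to accuracy $\delta h_t$.*

*2) For every $j\in I$,*
$$|\hat D_{ij}-D_{ij}|\le2\max\{\delta D_{ij},\,h_*(Z_i)\}.$$

With $\kappa=\infty$ the algorithm needs no knowledge of the geometry. Under **A1**, the inclusion $B(z,8h)\subseteq B(x,16h)$ for $x\in B(z,2h)$ gives
$$v_+\le\kappa_Kv_-\quad(h\le h_0),\qquad\kappa_K=K^{\lceil\log_2(16/\eta)\rceil}.\tag{4}$$
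Taking $\kappa=\kappa_K$ therefore costs no resolution, and bounds the dimension of every chart independently of $n$ and the scale.

Without doubling, (2) charges for the ratio $v_+/v_-$. Consider $k$ equal communities with within- and between-community probabilities $a\asymp b$. At the radius separating the communities, the first condition reads $n(a-b)^2/(k^2a)\gtrsim L^3$. Up to logarithms this is the Kesten–Stigum condition, below which low-degree polynomial estimators fail when $k\le\sqrt n$ (Luo and Gao, 2024). We therefore do not expect an efficient algorithm to avoid this charge.

### 4.4 Optimality

Say that an estimate $\hat D$ *resolves* $B(z,h)$ if
$$|\hat D_{ij}-D_{ij}|\le\tfrac14\max\{D_{ij},h\}\qquad\text{whenever }Z_i,Z_j\in B(z,h).$$
The next theorem perturbs an arbitrary model at an arbitrary point. In the perturbed model, resolving refers to the same nodes and their new distances.

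**Theorem 3.** *Let $f\le1/2$, $z\in\mathcal Z$ and $0<h\le\|\psi(z)\|/8$. Give each latent position an independent uniform sign. There is a kernel $f'$ on $\mathcal Z\times\{\pm1\}$, with $f/2\le f'\le3f/2$, such that the following hold.*

*1) Its volumes satisfy $\frac12v(x,u/4)\le v'((x,s),u)\le v(x,u)$ for all $x,s,u$. In particular, **A1** is preserved with constant $2K^3$.*

*2) For any estimator, even one given $Z_1,\dots,Z_n$, the probabilities of failing to resolve $B(z,h)$ under $f$ and under $f'$ sum to at least*
$$1-2e^{-nv(z,h)/2}-240\,\frac{nh^2\sqrt{v(z,2h)}}{\|\psi(z)\|}.$$

*3) If the estimator sees only the edges among nodes with positions in a set $\mathcal V$, the last term may be replaced by $136\,n\rho h^2\mu(\mathcal V)/\|\psi(z)\|^2$.*

**Corollary 1 (Resolution limit).** *Assume **A1**, **A2**, $f\le1/2$ and an initialisation as in Theorem 2. Let $h\le\min\{h_0,\|\psi(z)\|/8\}$ and $nv(z,h)\ge CL$. With constants depending only on $K$:*

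- *If $\operatorname{snr}(z,h)\ge CL^3$, then Algorithm 2 with $\delta=1/8$ and $\kappa=\infty$ resolves $B(z,h)$ with probability at least $1-n^{-6}$.*
- *If $\operatorname{snr}(z,h)\le c$, then every estimator fails with probability at least $2/5$ under $f$ or under $f'$.*

If $\|\psi(z)\|\asymp\rho$ and $v(z,\rho u)\asymp u^d$, then $\operatorname{snr}(z,\rho u)\asymp n\rho u^{2+d/2}$. By part 3), a subgraph on a ball of comparable radius needs $n\rho u^{2+d}\gtrsim1$. In this sense, using the edges that leave the patch halves its dimension.

### 4.5 The limits of global embedding

**Theorem 4.** *For each integer $d\ge1$ there are $K,c>0$ with the following property. If $n\rho\ge L$, then $\mathcal F(d,K,\rho)$ contains a model under which, with probability tending to one, every matrix $\hat{\mathbf X}$ whose columns are eigenvectors of $\mathbf A$ has two rows satisfying*
$$\big|\,\|\hat X_i-\hat X_j\|-D_{ij}\big|>\max\big\{D_{ij}/2,\ c\rho(n\rho)^{-1/(d+2)}\big\}.$$

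The eigenvectors may be selected and scaled with full knowledge of the model, and there may be any number of them.

## 5 Consequences

### 5.1 Distances and edge probabilities in dimension $d$

**Corollary 2.** *Let $n\rho\ge L^3$. Uniformly over $\mathcal F(d,K,\rho)$, Algorithm 2 with $\sigma=\rho$, $h_0=2\rho$ and $\kappa\ge\kappa_K$ has*
$$\sup_zh_*(z)\le C\rho u_n,\qquad u_n=\max\Big\{\Big(\frac{L^3}{n\rho}\Big)^{2/(d+4)},\Big(\frac Ln\Big)^{1/d}\Big\}.$$
*Given $d,K,\rho$, there is a polynomial-time estimator with*
$$\frac1{n^2\rho^2}\,\mathbb E\sum_{i<j}(\hat P_{ij}-P_{ij})^2\le C\Big(\frac{L^3}{n\rho}\Big)^{4/(d+4)}+C\Big(\frac L{n^2\rho}\Big)^{1/(d+1)}.\tag{5}$$
*For integer $d$ and sufficiently large $K$, every estimator has worst-case risk at least $c(n^2\rho)^{-1/(d+1)}$.*

For dense graphs and integer $d\ge2$, (5) is thus minimax optimal up to logarithms. At $d=2$ it gives $n^{-2/3}$. The rate $(n\rho)^{-2/(d+2)}$ of singular value thresholding for Lipschitz kernels (Xu, 2018) gives $n^{-1/2}$.

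### 5.2 Sparse, transitive graphs

When connections are short-ranged, distant profiles are nearly orthogonal and doubling fails at the top scale. A pilot estimate takes us past that scale.

**Corollary 3.** *Let $\mu$ have a density bounded above and below on the $d_0$-dimensional torus. Suppose, for some $\ell=\ell_n\le1$ and fixed $\alpha\in(0,1]$, that*
$$\rho=1,\qquad\sigma^2\asymp\ell^{d_0},\qquad D(x,y)\asymp\sigma\min\{1,\|x-y\|/\ell\}^\alpha.$$
*Put $d=d_0/\alpha$ and $\Delta=n\ell^{d_0}$, and assume $\Delta\ge CL^3$. Then, for a small constant $c$, a polynomial-time pilot satisfies the hypothesis of Theorem 2 with $h_0=c\sigma$. Moreover **A1** holds, and for $\kappa\ge\kappa_K$,*
$$\sup_zh_*(z)\le C\sigma\max\{(L^3/\Delta)^{2/(d+4)},(L/\Delta)^{1/d}\}.$$

For small $\ell$ this includes the random geometric graph ($\alpha=1/2$) and the Gaussian kernel ($\alpha=1$), where $\Delta$ is the order of the degree. The kernel may also be anisotropic and vary from place to place.

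## 6 Discussion

Neighbourhoods can be learned from the graph at every scale down to the limit set by (1). Local low-dimensionality makes this limit attainable in polynomial time, while enlarging a global embedding does not in general attain it.

The lower bound allows perturbations that preserve volumes but need not preserve smoothness, so it does not exclude faster rates for kernels known to be smooth. Our constants are large, and we report no experiments.

**Future work.**

- **Logarithms.** Corollary 1 leaves a factor $\log^3n$, mostly due to sample splitting. Bounded degrees are not covered.
- **Edge probabilities.** We have not shown that the first term of (5) is optimal among efficient estimators.

## References

- A. Abdullah, A. Andoni, R. Kannan and R. Krauthgamer. Spectral approaches to nearest neighbor search. *FOCS*, 2014.
- Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243, 2023.
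- L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
- C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.
- C. Giraud, Y. Issartel and N. Verzelen. Localization in 1D non-parametric latent space models from pairwise affinities. *Electron. J. Stat.*, 2023.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- H. Huang, P. Jiradilok and E. Mossel. Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434, 2025.
- Y. Issartel. On the estimation of network complexity: dimension of graphons. *JMLR*, 2021.
- D. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. *STOC*, 2002.
- O. Klopp, A. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
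- T. Li, L. Lei, S. Bhattacharyya, K. Van den Berge, P. Sarkar, P. Bickel and E. Levina. Hierarchical community detection by recursive partitioning. *JASA*, 2022.
- A. Little, M. Maggioni and L. Rosasco. Multiscale geometric methods for data sets I. *Appl. Comput. Harmon. Anal.*, 2017.
- L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
- Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 2024.
- M. Ndaoud, S. Sigalla and A. Tsybakov. Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inf. Theory*, 2022.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- E. Pilliat, A. Carpentier and N. Verzelen. Optimal permutation estimation in crowd-sourcing problems. *Ann. Statist.*, 2023.
- H. Sansford, N. Whiteley and P. Rubin-Delanchy. Uncovering locally low-dimensional structure in networks by locally optimal spectral embedding. arXiv:2603.11965, 2026.
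- C. Seshadhri, A. Sharma, A. Stolman and A. Goel. The impossibility of low-rank representations for triangle-rich complex networks. *PNAS*, 2020.
- D. Sussman, M. Tang, D. Fishkind and C. Priebe. A consistent adjacency spectral embedding for stochastic blockmodel graphs. *JASA*, 2012.
- M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.
- Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

## Appendix A. Background inequalities

Besides the inequalities of Chernoff, Hoeffding, Bernstein and Azuma, we use four published results.

**(F1)** (Tropp, 2012, Theorem 1.4.) Let $\mathbf X_l$ be independent, centred, symmetric $m\times m$ matrices with $\|\mathbf X_l\|\le R$ and $\|\sum_l\mathbb E\mathbf X_l^2\|\le V$. Then
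$$\mathbb P\Big(\Big\|\sum_l\mathbf X_l\Big\|\ge t\Big)\le2m\exp\{-t^2/(2V+2Rt/3)\}.$$

**(F2)** (O'Donnell, 2014, Theorem 9.21.) A quadratic polynomial $Q$ in independent uniform signs satisfies $\|Q\|_k\le(k-1)\|Q\|_2$ for $k\ge2$.

**(F3)** (Lei and Rinaldo, 2015, Theorem 5.2.) If edges are independent with probabilities at most $\rho$, and $n\rho\ge L$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$.

**(F4)** (Talagrand, 1996.) A convex 1-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$.

## Appendix B. Proofs and supporting results for Sections 4.2 and 4.3

Work in the setting of Theorem 1, with $m\ge1$ since otherwise there is nothing to prove. Write $\psi_j=\psi(Z_j)$ and $\zeta_p=\psi_{a_p}-\psi_{b_p}$, so that $\|\zeta_p\|\le16h$. Define $\Psi:L_2(\mu)\to\mathbb R^m$ by $(\Psi w)_p=\langle\zeta_p,w\rangle$, and put
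$$\mathbf G=\Psi\Psi^*,\qquad\mathbf G_\lambda=\mathbf G+\lambda\mathbf I,\qquad s=\frac{4\sigma^2}\lambda+4\rho,\qquad\omega=\frac{ms}{q\lambda}.$$
The condition $\lambda\ge\lambda_0$ gives $\omega\le8\eta^2/(C_0L)$ and $\lambda\ge512h^2$. In Lemmas 1–3 the pairing is fixed. The columns indexed by batch nodes are then i.i.d.

**Lemma 1.** *For $a,b\in S$ and $\mathbf u\in\mathbb R^m$,*
$$\mathbb E\big[(A_{al}-A_{bl})^2\langle\mathbf u,Y_l^{ab}\rangle^2\big]\le s\,\mathbf u^\top\mathbf G_\lambda\mathbf u.$$

*Proof.* Given $Z_l=x$, the two factors are independent. The first has mean at most $\psi_a(x)+\psi_b(x)\le2\rho$. The second has mean at most
$$\sum_pu_p^2\{\psi_{a_p}(x)+\psi_{b_p}(x)\}+(\Psi^*\mathbf u^{ab})(x)^2.$$
Inner products of profiles are at most $\sigma^2$, so integration over $x$ gives the bound $4\sigma^2\|\mathbf u\|^2+2\rho\|\Psi^*\mathbf u^{ab}\|^2$. At most two entries were set to zero, so
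$$\|\Psi^*\mathbf u^{ab}\|^2\le2\mathbf u^\top\mathbf G\mathbf u+1024h^2\|\mathbf u\|^2\le2\mathbf u^\top\mathbf G_\lambda\mathbf u.$$
Finally, $\|\mathbf u\|^2\le\mathbf u^\top\mathbf G_\lambda\mathbf u/\lambda$. ∎

**Lemma 2.** *With probability at least $1-n^{-10}$,*
$$-\eta\mathbf G_\lambda\preceq\hat{\mathbf G}-\mathbf G\preceq\eta\mathbf G_\lambda.\tag{6}$$

*Proof.* Let $\mathbf H_l$ be $Y_lY_l^\top$ with its diagonal deleted. Its mean is $\mathbf G-\operatorname{diag}\mathbf G$, and $\|\operatorname{diag}\mathbf G\|\le256h^2$. The $p$th entry of $\mathbf H_l\mathbf u$ is $Y_{pl}\langle\mathbf u,Y_l^{a_pb_p}\rangle$, so Lemma 1 gives $\mathbb E\mathbf H_l^2\preceq ms\mathbf G_\lambda$. With $\mathbf R=\mathbf G_\lambda^{-1/2}$,
$$\mathbb E(\mathbf R\mathbf H_l\mathbf R)^2\preceq\lambda^{-1}\mathbf R(\mathbb E\mathbf H_l^2)\mathbf R\preceq(ms/\lambda)\mathbf I.$$

Next, $\|\mathbf H_l\|\le\|Y_l\|^2$, which is stochastically dominated by $\mathrm{Bin}(2m,\rho)$. It exceeds $12m\rho+30L$ with probability at most $n^{-20}$. Replace $\mathbf H_l$ by zero on that event. This does not increase the second moment and changes the mean by at most $n^{-19}$. Applying (F1) to the truncated, centred matrices gives, with the stated probability,
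$$\|\mathbf R(\hat{\mathbf G}-\mathbf G)\mathbf R\|\le C\Big\{\sqrt{\omega L}+\frac{(m\rho+L)L}{q\lambda}+\frac{h^2}\lambda\Big\}.$$
The right side is at most $\eta$ when $C_0$ is large. ∎

Let $\mathcal T=\boldsymbol\Lambda^{-1/2}\mathbf U^\top\Psi$, and let $\Pi$ be the orthogonal projection onto the range of $\mathcal T^*$.

**Lemma 3.** *If (6) holds, then $\|\mathcal T\mathcal T^*-\mathbf I\|\le3\eta$, $r\le512mh^2/\lambda$, and $\|(I-\Pi)\Psi^*\|^2\le2\lambda$.*

*Proof.* By (6),
$$\pm(\mathbf G-\hat{\mathbf G})\preceq\frac\eta{1-\eta}(\hat{\mathbf G}+\lambda\mathbf I).$$
Compress this to the range of $\mathbf U$, where $\hat{\mathbf G}\succeq\lambda\mathbf I$, to obtain the first claim. In particular $\mathbf U^\top\mathbf G\mathbf U\succeq(\lambda/2)\mathbf I$. Since $\operatorname{tr}\mathbf G\le256mh^2$, the second claim follows.

On the orthogonal complement of that range, $\hat{\mathbf G}\preceq\lambda\mathbf I$, so the compression of $\mathbf G$ has norm at most $2\lambda$. The identity $(I-\Pi)\Psi^*=(I-\Pi)\Psi^*(\mathbf I-\mathbf U\mathbf U^\top)$ gives the third claim. ∎

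The next lemma converts this average truncation bound into a bound for each node. Put $m_0=\lambda/(\eta h)^2\ge C_0\eta^{-4}L$, and define
$$\bar\psi=\frac1m\sum_p\psi_{b_p},\qquad E_j=\{p:D_{ja_p}\le\eta h\}.$$

**Lemma 4.** *With probability at least $1-n^{-10}$ over the pairing, every covered $j$ satisfies $|E_j|\ge m_0/6$ and*
$$\Big\|\frac1{|E_j|}\sum_{p\in E_j}\zeta_p-(\psi_j-\bar\psi)\Big\|\le2\eta h.$$

*Proof.* The size $|E_j|$ is hypergeometric with mean at least $m_0/3$. It is below $m_0/6$ with probability at most $e^{-m_0/24}$.

Condition on the sequence $(a_p)$ and the unordered set $\{b_p\}$. Then $(b_p)_{p\in E_j}$ is a uniform sample without replacement. Let $F$ be the distance between the mean of its profiles and $\bar\psi$. Sampling without replacement does not increase variance, so $\mathbb EF\le8h/\sqrt{|E_j|}$. Exchanging one sampled node changes $F$ by at most $16h/|E_j|$, which also bounds the increments of its Doob martingale. By Azuma's inequality,
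$$\mathbb P(F>\mathbb EF+\eta h/2)\le\exp(-\eta^2|E_j|/2048).$$
For large $C_0$, a union bound gives $F\le\eta h$ for every covered $j$. The mean of $\psi_{a_p}$ over $E_j$ is within $\eta h$ of $\psi_j$ by definition. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 2 and 4, and condition on the pairing and on batch $J_0$.

*Truncation error.* The mean of $\zeta_p$ over $E_j$ is the image under $\Psi^*$ of a vector of norm $|E_j|^{-1/2}$. Hence, for covered $j$,
$$\|(I-\Pi)(\psi_j-\bar\psi)\|\le2\eta h+\sqrt{12\lambda/m_0}\le6\eta h.$$
For covered $j,k$, put $w=\psi_j-\psi_k$. Then $\|w\|\le16h$ and $\|(I-\Pi)w\|\le12\eta h$. Lemma 3 gives $|\|\mathcal Tw\|-\|\Pi w\||\le3\eta\|w\|$, and therefore
$$\big|\|\mathcal Tw\|-D_{jk}\big|\le60\eta h.\tag{7}$$

*Statistical error.* The vector $(A_{jl}-A_{il})Y_l^{ij}$ has mean $\Psi(\psi_j-\psi_i)$ with at most two entries set to zero. Each of these has size at most $128h^2$, so
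$$\|\mathbb EX_j^{(k)}-\mathcal T(\psi_j-\psi_i)\|\le182h^2/\sqrt\lambda\le182\eta h/\sqrt{C_0}.$$
Every column $\mathbf u$ of $\mathbf U\boldsymbol\Lambda^{-1/2}$ satisfies $\mathbf u^\top\mathbf G_\lambda\mathbf u\le3$. By Lemmas 1 and 3, the total variance of $X_j^{(k)}$ is at most $3rs/q\le1536\omega h^2$.

For large $C_0$, Chebyshev's inequality puts each $X_j^{(k)}$ within $\eta h$ of $\mathcal T(\psi_j-\psi_i)$ with probability at least $9/10$. More than half of the $M$ points are this close, except with probability $e^{-0.32M}\le n^{-12}$. The ball chosen in step 4 then has radius at most $2\eta h$ and contains one of these points. Thus $\|\hat X_j-\mathcal T(\psi_j-\psi_i)\|\le3\eta h$.

Take a union bound over $j$. With (7), the total error is at most $66\eta h\le\delta h$. ∎

**Proof of Theorem 2.** By Chernoff's inequality, the following holds except with probability $n^{-9}$. For every split, every $j\in I$, and every $u\in\{\eta h_t,8h_t:0\le t\le T\}$ with $nv(Z_j,u)\ge300L$, the number of nodes of $I$ within distance $u$ of $j$ lies between $nv(Z_j,u)/4$ and $2nv(Z_j,u)$.

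Fix a split and condition on such positions for $I$. The batches are independent, and the sets used at each level depend only on earlier batches and pairings. Theorem 1 may therefore be applied conditionally at each level.

Fix $i$, and define $t_*$ by $h_{t_*}=h_*(Z_i)$. Since $h_T\le2\sigma/n$ is not visible, $t_*\le T$. The initialisation gives (3) for $t=-2,-1,0$.

Suppose (3) holds up to a level $t<t_*$, and write $h=h_t$. The set $N_{t-2}$ lies within $8h$ of $i$, so $m\le nv_+$. It contains all nodes of $I$ within $4h$ of $i$. Each $j\in N_t$ thus has at least $nv_-/4$ nodes of $N_{t-2}$ within distance $\eta h$. To see that these $j$ are covered, we check that
$$\lambda\le\eta^2h^2nv_-/4.$$

For the second argument of the maximum defining $\lambda$, this follows from $m\le nv_+\le\kappa nv_-$. For the first, $q\asymp n/L^2$ gives
$$\lambda_0\le CC_0\eta^{-2}\{\sigma\sqrt{v_+}L^{3/2}+\rho v_+L^3+L^4/n+h^2L\}.$$
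The first, second and fourth terms are controlled directly by (2). For the third, square the first inequality of (2) and use $h\le2\sigma$ and $v_-\le v_+$. This gives $n^2h^2v_-\ge C_1^2L^6/4$, which suffices for large $C_1$.

Theorem 1 now gives accuracy $\delta h\le h/4$ on $N_t$, and dimension at most $512mh^2/\lambda\le2048\kappa/\eta^2$. Since $\hat X_i^t=0$, thresholding at $3h/4$ proves (3) at level $t+1$. A union bound over splits, centres and levels proves 1), and also (3) at level $t_*$.

For 2), there are three cases.

- If $j\notin N_0$, then $D_{ij}>h_0$, so the pilot error is at most $2\delta D_{ij}$.
- If the last level containing $j$ is $t<t_*$, then $D_{ij}>h_t/2$. The error is at most $\delta h_t\le2\delta D_{ij}$, and truncating at $2h_t\ge D_{ij}$ cannot increase it.
- Otherwise both $D_{ij}$ and $\hat D_{ij}$ lie in $[0,2h_*(Z_i)]$. ∎

## Appendix C. Proofs for Section 4.4

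**Proof of Theorem 3.** Put $\theta=2h/\|\psi(z)\|\le1/4$ and $g(x)=\min\{1,(2-D(x,z)/h)_+\}$. Define
$$f'((x,s),(y,s'))=f(x,y)\big[1+\theta ss'\{g(x)+g(y)\}\big].$$
Write $\chi(x)=\psi(x)\{g(x)+g(\cdot)\}\in L_2(\mu)$. Averaging over the sign removes cross terms, so
$$D'((x,s),(y,s'))^2=D(x,y)^2+\theta^2\|s\chi(x)-s'\chi(y)\|^2.\tag{8}$$

*Volumes.* We have
$$\|\chi(x)-\chi(y)\|\le2D(x,y)+\|\psi(y)\|\,|g(x)-g(y)|.$$
If $g(x)\ne g(y)$, we may assume by symmetry that $y\in B(z,2h)$, so $\|\psi(y)\|\le\|\psi(z)\|+2h$. As $g$ is $1/h$-Lipschitz, $\theta\|\chi(x)-\chi(y)\|\le(2+4\theta)D(x,y)\le3D(x,y)$. Hence $D'\ge D$ always, and $D'\le4D$ for equal signs. This proves 1).

*Separation.* For $x,y\in B(z,h)$ we have $\chi(x)+\chi(y)\ge\psi(x)+\psi(y)\ge0$ pointwise. For opposite signs, (8) gives
$$D'\ge\theta(2\|\psi(z)\|-2h)\ge7h/2.$$
A successful estimate under $f$ is at most $5h/2$ on every pair in the ball. A successful estimate under $f'$ is at least $21h/8$ on every pair of opposite signs. Such a pair exists except with probability $2e^{-nv(z,h)/2}$. It remains to bound the total variation distance between the two laws of $(Z_1,\dots,Z_n,\mathbf A)$.

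*Indistinguishability.* Condition on the $Z_i$, and put
$$w_{ij}=\theta^2\{g(Z_i)+g(Z_j)\}^2\frac{P_{ij}}{1-P_{ij}},\qquad b^2=\sum_{i<j}w_{ij}^2.$$
Expanding the squared likelihood ratio over two independent copies of the signs shows that its mean under $f$ is
$$\mathbb E\prod_{i<j}(1+w_{ij}\epsilon_i\epsilon_j)\le\mathbb E\exp\Big(\sum_{i<j}w_{ij}\epsilon_i\epsilon_j\Big),$$
where the $\epsilon_i$ are independent uniform signs. If $b\le1/(2e)$, (F2) bounds this by $1+\sum_{k\ge2}(eb)^k\le1+2e^2b^2$. The conditional total variation distance is then at most $6b$. The same bound is trivial if $b>1/(2e)$.

Now $w_{ij}\le8\theta^2P_{ij}$, and $w_{ij}=0$ unless $Z_i$ or $Z_j$ lies in $B(z,2h)$. Profiles in that ball have norm at most $\frac54\|\psi(z)\|$, so
$$\mathbb Eb^2\le100\,\theta^4n^2v(z,2h)\|\psi(z)\|^2.$$
Jensen's inequality gives 2). For 3), only pairs in $\mathcal V$ contribute, so $\mathbb Eb^2\le32\theta^4\rho^2n^2\mu(\mathcal V)^2$. ∎

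**Proof of Corollary 1.** Let $x\in B(z,h)$ and $h/8<h_t\le h_0$. Then $v_+(x,h_t)\ge v(x,h)\ge v(z,h)/K$. By (4), $v_-\ge v_+/\kappa_K$, and by **A2**, $\rho v_+\le\sigma\sqrt{Kv_+}$. Consequently
$$\frac{nh_t^2v_-}{\sigma\sqrt{v_+}+\rho v_+}\ge c\operatorname{snr}(z,h),\qquad nv_-\ge cnv(z,h).$$
Thus $h_*(x)\le h/8$, and Theorem 2 gives the first claim. The second follows from Theorem 3 and $v(z,2h)\le Kv(z,h)$. ∎

## Appendix D. Proof for Section 4.5

**A grid model.** For $k\ge2$, let $\mu$ be uniform on $\{1/k,\dots,1\}^d\times\{\pm1\}$. For a symmetric sign matrix $\mathbf B$, put
$$f((x,s),(y,s'))=\rho\Big\{\frac14+\frac{\langle x,y\rangle}{4d}+\frac{B_{xy}ss'}{8k}\Big\}\in\Big[\frac{3\rho}{16},\frac{9\rho}{16}\Big].\tag{9}$$
The second moment matrix of a uniform grid point lies between $\mathbf I/16$ and $d\mathbf I$. Hence
$$\frac{\|x-y\|}{16d}\le\frac{D((x,s),(y,s'))}\rho\le\frac{\|x-y\|}4+\frac1{4k}.$$
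It follows that $v(\cdot,\rho u)\asymp\min\{1,\max(u,1/k)\}^d$. The model therefore lies in $\mathcal F(d,K,\rho)$, with $K$ depending only on $d$. Also $D((x,1),(x,-1))=\rho/(4k)$.

**Proof of Theorem 4.** Take $k$ to be the smallest power of two that is at least $(n\rho)^{1/(d+2)}$. Let $\mathbf B$ be a symmetric Hadamard matrix, so $\|\mathbf B\|=k^{d/2}$. Call the nodes sharing $(x,s)$ an *atom*, and those sharing $x$ a *cell*. With probability tending to one, all atoms have size between $n/(4k^d)$ and $n/k^d$. Condition on such positions.

Let $\boldsymbol\Pi$ and $\boldsymbol\Pi_0$ project onto the vectors constant on atoms and on cells, respectively. Put $\mathbf Q=\boldsymbol\Pi-\boldsymbol\Pi_0$, $\mathbf E=\mathbf A-\mathbf P$ and $\beta=\sqrt{n\rho}$. By (F3), we may assume $\|\mathbf E\|\le C\beta$.

The projection $\mathbf Q$ annihilates the first two terms of (9). The matrix formed by the third has norm at most $\frac\rho{8k}k^{d/2}\cdot2n/k^d\le\beta/4$. Thus
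$$\|\mathbf Q\mathbf A\|\le C\beta.\tag{10}$$

We claim that, with probability tending to one,
$$\|(\mathbf I-\boldsymbol\Pi)\mathbf E\mathbf w\|\ge c\beta\|\mathbf w\|\qquad\text{for all }\mathbf w\in\operatorname{range}\boldsymbol\Pi.\tag{11}$$
For a fixed unit $\mathbf w$, the covariance matrix of $\mathbf E\mathbf w$ has trace at least $cn\rho$ and norm at most $2\rho$. Since $\boldsymbol\Pi$ has rank $2k^d=o(n\rho)$, the left side of (11) has second moment at least $cn\rho$. It is a convex, $\sqrt2$-Lipschitz function of the edges. By (F4), it is at least $c\beta$ except with probability $4e^{-cn\rho}$. A union bound over a sufficiently fine net of size $e^{Ck^d}$, together with $\|\mathbf E\|\le C\beta$, proves (11).

Let $\mathbf A\mathbf u=\lambda\mathbf u$ with $\|\mathbf u\|=1$. Since $(\mathbf I-\boldsymbol\Pi)\mathbf P=0$,
$$(\mathbf I-\boldsymbol\Pi)\mathbf E\boldsymbol\Pi\mathbf u=\{\lambda\mathbf I-(\mathbf I-\boldsymbol\Pi)\mathbf E\}(\mathbf I-\boldsymbol\Pi)\mathbf u.$$
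By (11) and $\|\boldsymbol\Pi\mathbf u\|\ge1-\|(\mathbf I-\boldsymbol\Pi)\mathbf u\|$, we obtain $\|(\mathbf I-\boldsymbol\Pi)\mathbf u\|\ge c\beta/(|\lambda|+\beta)$. By (10) and $\|\mathbf Q\mathbf u\|\le1$, we have $\|\mathbf Q\mathbf u\|\le C\beta/(|\lambda|+\beta)$.

Every eigenvector therefore satisfies $\|\mathbf Q\mathbf u\|\le C\|(\mathbf I-\boldsymbol\Pi)\mathbf u\|$. Summing squares over columns gives
$$\|\mathbf Q\hat{\mathbf X}\|_F^2\le C\|(\mathbf I-\boldsymbol\Pi)\hat{\mathbf X}\|_F^2.\tag{12}$$

Suppose that all distances were reproduced to within $\max\{D_{ij}/2,\epsilon\rho/k\}$, where $\epsilon\le1/32$. Each embedded atom would have diameter at most $\epsilon\rho/k$, so the right side of (12) would be at most $Cn\epsilon^2\rho^2/k^2$. The means $\bar X_\pm$ of the two atoms in a cell would be at least $\rho/(16k)$ apart. Writing $n_\pm$ for their sizes,
$$\|\mathbf Q\hat{\mathbf X}\|_F^2=\sum_{\text{cells}}\frac{n_+n_-}{n_++n_-}\|\bar X_+-\bar X_-\|^2\ge\frac{n\rho^2}{2048k^2}.$$
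This contradicts (12) for a small constant $\epsilon$. ∎

## Appendix E. Proofs for Section 5

**Proof of Corollary 2.** At radius $h=\rho u\le2\rho$, we have $v_+\ge cu^d$ and $v_-\ge v_+/\kappa_K$. Thus (2) holds once $n\rho u^{2+d/2}\ge CL^3$ and $nu^d\ge CL$. This proves the first claim.

*The estimator.* Put $u=\max\{Cu_n,(L/(n^2\rho))^{1/(2d+2)}\}$ and $h=\rho u$. We may assume $u\le1$, since otherwise the zero estimator suffices. With $\delta=1/4$, Theorem 2 gives $|\hat D_{ij}-D_{ij}|\le\max\{D_{ij},h\}/2$.

Repeatedly choose an unassigned node $i$ and form a cluster of all unassigned $j$ with $\hat D_{ij}\le3h$. Clusters have diameter at most $12h$. Their centres are more than $2h$ apart, so the balls of radius $h$ about them are disjoint. There are therefore at most $Ku^{-d}$ clusters. Define $\hat{\mathbf P}$ by averaging $\mathbf A$ over the node pairs in each pair of clusters and rounding to the nearest point of $\{0,\rho/n,\dots,\rho\}$.

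*Bias.* By Bernstein's inequality, all rows of $\mathbf P$ satisfy $\|\mathbf P_i-\mathbf P_j\|^2\le2nD_{ij}^2+C\rho^2L$, except with probability $n^{-6}$. Let $\boldsymbol\Pi$ average within clusters, and let $\bar{\mathbf P}$ be $\boldsymbol\Pi\mathbf P\boldsymbol\Pi$ rounded to the same grid. Since $\|\mathbf P-\boldsymbol\Pi\mathbf P\boldsymbol\Pi\|_F\le2\|\mathbf P-\boldsymbol\Pi\mathbf P\|_F$,
$$\|\bar{\mathbf P}-\mathbf P\|_F^2\le C(n^2h^2+n\rho^2L).$$

*Variance.* In this paragraph, norms and inner products run over $i<j$. The difference $\mathbf W=\hat{\mathbf P}-\bar{\mathbf P}$ belongs to a deterministic set of log-cardinality at most $\tau=C(n+u^{-2d})L$. Bernstein's inequality and a union bound give
$$\langle\mathbf A-\mathbf P,\mathbf W\rangle\le\|\mathbf W\|_F^2/8+C\rho\tau,$$
except with probability $n^{-6}$. By construction $\|\mathbf A-\hat{\mathbf P}\|_F\le\|\mathbf A-\bar{\mathbf P}\|_F$. Expanding the squares gives
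$$\|\hat{\mathbf P}-\mathbf P\|_F^2\le3\|\bar{\mathbf P}-\mathbf P\|_F^2+C\rho\tau.$$
Substituting $u$ proves (5), because the normalised loss is at most one on the exceptional events.

*Lower bound.* Use (9) with independent uniform signs $B_{xy}=B_{yx}$ and $k=\lceil C'(n^2\rho)^{1/(2d+2)}\rceil$, so that $k^d\le n$. Reveal all latent positions and all signs except the one governing $P_{12}$. That sign governs at most $Cn^2k^{-2d}$ node pairs on average. Each contributes at most $C\rho/k^2$ to the Kullback–Leibler divergence between its two values. For large $C'$, Pinsker's inequality shows that any guess of the sign is wrong with probability at least $1/4$. Hence $\mathbb E(\hat P_{12}-P_{12})^2\ge c\rho^2/k^2$, and likewise for every pair. ∎

**Proof of Corollary 3.** For $u$ below a constant, $v(x,\sigma u)\asymp\ell^{d_0}u^d$. This gives **A1** for $h_0=c\sigma$. Condition (2) reduces to $\Delta u^{2+d/2}\ge CL^3$ and $\Delta u^d\ge CL$, which gives the bound on $h_*$.

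The pilot is the estimator of Issartel (2021). For distinct $j,k\in I$, let $\hat\gamma_{jk}$ be the mean of $A_{jl}A_{kl}$ over the pilot batch. Put $a=\delta^2h_0^2/(3\sigma)$ and $\epsilon=\delta^2h_0^2/6$. Since $\Delta\ge CL^3$, Bernstein's and Chernoff's inequalities show that, with probability at least $1-n^{-7}$,
$$|\hat\gamma_{jk}-\langle\psi_j,\psi_k\rangle|\le C\big(\sigma\sqrt{L/q}+L/q\big)\le\epsilon\qquad(j\ne k),$$
and every node of $I$ has two others within distance $a$.

Let $j'\ne j$ minimise $\max_{k\ne j,j'}|\hat\gamma_{jk}-\hat\gamma_{j'k}|$. The minimum is at most $a\sigma+2\epsilon$, so $|\langle\psi_j-\psi_{j'},\psi_k\rangle|\le a\sigma+4\epsilon$ for all $k\ne j,j'$. Choosing such a $k$ within distance $a$ of $j$ gives
$$\big|\hat\gamma_{jj'}-\|\psi_j\|^2\big|\le3a\sigma+5\epsilon.$$
For $i\ne j$, set $\tilde D_{ij}^2=(\hat\gamma_{ii'}+\hat\gamma_{jj'}-2\hat\gamma_{ij})_+$. This differs from $D_{ij}^2$ by at most $6a\sigma+12\epsilon=4\delta^2h_0^2$. Hence $|\tilde D_{ij}-D_{ij}|\le2\delta h_0$. ∎
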